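\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal Identification of High-Order Systems with Quantized Observations:
The Exact Trade-off Between Bits, Samples and Accuracy}
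\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately a linear regression system can be
identified when the sensor measures only the outputs, the regressors are known
only to the estimator, and the numbers of samples and of transmitted bits are
both proportional to the number of parameters. The regressors and noises are
independent and Gaussian, and the parameters are drawn independently from any
distribution of finite variance. The optimal error over all sensors, with
arbitrary memory and randomization, is shown to be the minimizer of an explicit
function of one variable. The probability of any smaller error tends to zero,
and the optimal error can be a discontinuous function of the bit budget.
Furthermore, a quantize-and-hash (QH) protocol is constructed that attains the
optimum. With uniformly spaced thresholds it loses at most $0.255$ bit per
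sample, and a single fixed threshold becomes optimal when samples are abundant.
A closed formula is also obtained for the worst-case error over a ball of
deterministic parameters. Numerical examples illustrate the results.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}

In a networked identification experiment, the device that measures the output
is often not the one that holds the input. A remote sensor records the outputs
and reports them over a digital link, while the estimator, which applied or
logged the inputs, holds the regressors. This is the situation in i) industrial
plants monitored by switching sensors, ii) wireless sensor networks with a
fusion center, and iii) compressive acquisition devices whose measurement
matrix is stored only at the reconstruction side.

For a given sensor with fixed thresholds, \citet{WZZ2023} constructed an online
algorithm and gave conditions under which it attains the Cram\'er-Rao (CR)
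lower bound of that sensor. They closed by asking how thresholds and
transmission times should be chosen so that a given amount of communication
yields the most accurate estimate.

A complete answer has to compare all sensors, since bits can also be saved by
skipping samples, varying the thresholds, or coding many outputs together. It
also needs a criterion other than the CR bound. Communication is most scarce
when there are only a few bits per unknown parameter. The error then does not
vanish, prior information such as sparsity matters, and confusion between
distant parameter values counts as much as local sensitivity. This paper gives
the exact answer in that regime.

\subsection{Related literature}

Efficient estimation for a prescribed sensor has been studied in
\citet{WZY2003}, \citet{WY2007}, \citet{WZZ2023} and \citet{ZG2023}. The design
of memoryless quantizers was treated by \citet{WYZZ2008}, \citet{T2009} and
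\citet{SWJR2026}. \citet{You2015} adapted a binary threshold by feedback, which
leaves a factor $\pi/2$ over the CR bound of accurate observations.
\citet{LKSZ2026} removed this factor with a sensor that also sees the inputs
and runs least squares itself. Sensors that are unrestricted but do not see the
estimator's data are the subject of multiterminal estimation
\citep{ZB1988,HA1998,HS2019,HLPS2019}. These works concern a fixed number of
parameters, whose error tends to zero.

When the number of parameters grows with the number of samples, the problem is
known as quantized compressed sensing \citep{GFR2008}. The optimal error
without quantization was established by \citet{RP2019} and \citet{BKMMZ2019}.
The latter paper covers general memoryless output channels, by the adaptive
interpolation method of \citet{BM2019}. \citet{CX2023} gave a Hamilton-Jacobi
treatment, and \citet{R2017} proposed analogous formulas for channels with
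memory. \citet{KREG2017} considered sensors that know the regressors. For
sensors that do not, \citet{KRE2018} and \citet{KR2021} computed the error
achieved by random Gaussian or spherical codebooks. These are the results
closest to the present paper.

However, they evaluate particular sensors. To our knowledge, neither the
optimal error over all sensors that see only the outputs nor a matching lower
bound was known in this regime, even for Gaussian parameters.

\subsection{Main contributions}

The contributions are the following.

\begin{itemize}
\item A lower bound on the error is proved for every sensor and estimator
under a bit budget (Theorem \ref{thm:lower}). It holds with probability tending
to one, for any prior of finite variance and any ratio of samples to
parameters. The bound can jump at a critical budget (Proposition
\ref{prop:jump}).

\item The QH protocol attains the bound, which is therefore the exact optimal
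error (Theorem \ref{thm:opt}). It combines a Gaussian description of the
outputs with the binning idea of \citet{WZ1976}, and needs fewer bits than a
Gaussian codebook alone. The same analysis bounds the loss of threshold sensors
(Theorem \ref{thm:thr}) and gives the worst-case error over a ball (Corollary
\ref{cor:ball}).

\item The information formula of \citet{BKMMZ2019} is extended from memoryless
channels to arbitrary ones, for which the log-likelihood need not concentrate.
Revealing a label of negligible size restores concentration. Each sensor is
then summarized by a random function of one variable. This function satisfies
the concavity inequality of \citet{C1985}, and its tangents correspond exactly
to Gaussian sensors.
\end{itemize}

Section \ref{sec:pf} formulates the problem. Section \ref{sec:limit} states the
lower bound, and Section \ref{sec:qh} presents the protocol and its optimality.
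The proofs are collected in Section \ref{sec:proof}. Section \ref{sec:num}
contains numerical examples, and Section \ref{sec:con} concludes.

\medskip
\noindent\emph{Notation.} $\|\cdot\|$ is the Euclidean or operator norm, and
$I_n$ is the identity matrix. $I(\cdot\,;\cdot)$ and $\KL$ denote mutual
information and relative entropy in nats. $p(\cdot|\cdot)$ is a conditional
density or probability mass function, and $f_w$ is the density of
$\cN(0,wI_N)$. Limits are taken as $n\to\infty$ unless stated otherwise, and
$o_P(1)$ is a term that tends to zero in probability.

\section{Problem formulation}\label{sec:pf}

\subsection{Observation model}

The system is
\begin{equation}\label{model}
y_k=\phi_k^T\theta+d_k,\qquad k=1,\ldots,N,
\end{equation}
with regressor $\phi_k\in\R^n$, unknown parameter $\theta\in\R^n$ and noise
$d_k$. In vector form, $y=\Phi\theta+d$.

A \emph{protocol of rate $R$} consists of a random seed $\zeta$ independent of
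$(\theta,\Phi,d)$, a sensor
\begin{equation}\label{sensor}
M=\mathcal{Q}(y,\zeta)\in\{1,\ldots,\lfloor \exp(nR)\rfloor\},
\end{equation}
and an estimator $\hat\theta=\hat\theta(M,\zeta,\Phi)$. Both maps are arbitrary
measurable functions. Thus $R$ is the budget in nats per parameter. A sensor
with fixed thresholds $C_1<\cdots<C_m$, which reports
\begin{equation}\label{thr}
q_k=\#\{i: C_i<y_k\},\qquad k=1,\ldots,N,
\end{equation}
is a special case with $nR=N\ln(m+1)$. Dithered and event-triggered sensors,
sigma-delta modulators and vector quantizers are also of the form
\eqref{sensor}.

\subsection{Assumptions}

\begin{assu}\label{AP}
The entries of $\theta$ are independent with a common known distribution $P_0$,
which has second moment $1$ and positive variance.
\end{assu}

\begin{assu}\label{AI}
The regressors are independent $\cN(0,I_n/n)$ vectors, independent of $\theta$,
and $N/n\to\alpha\in(0,\infty)$.
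\end{assu}

\begin{assu}\label{AN}
The noises are independent $\cN(0,\sigma^2)$ variables with $\sigma>0$,
independent of $(\theta,\Phi)$.
\end{assu}

\begin{remark}
The unit second moment is a normalization, and $P_0$ may be sparse or discrete.
The randomness of the regressors expresses that the sensor does not know them.
A single deterministic sequence could simply be built into $\mathcal{Q}$.
\end{remark}

The goal is to find the limit of
$D_n^*(R)=\inf\E\|\hat\theta-\theta\|^2/n$, where the infimum is over all
protocols of rate $R$, and a protocol that attains it.

\section{The limit of all sensors}\label{sec:limit}

\subsection{The rate-accuracy function}

For a standard normal variable $\xi$ independent of $\theta_1$, let
\[
J(s)=I(\theta_1;\sqrt{s}\,\theta_1+\xi),\qquad
\mmse(s)=\E\,\mathrm{Var}(\theta_1\,|\,\sqrt{s}\,\theta_1+\xi).
\]
The function $J$ is strictly concave and $2J'=\mmse$ \citep{GSV2005}. Define
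\[
\Psi(e)=\sup_{s\ge0}\Big\{J(s)-\frac{se}{2}\Big\},\qquad e\in[0,1].
\]
It is nonincreasing, lower semicontinuous and finite for $e>0$, and
$\Psi(1)=0$. Lower semicontinuity gives a stability property that will be used
repeatedly.
\begin{itemize}
\item[(S)] If continuous functions $h_j$ converge to $h$ uniformly on $[0,1]$,
then $\min(\Psi+h_j)\to\min(\Psi+h)$, and every limit point of minimizers of
$\Psi+h_j$ minimizes $\Psi+h$.
\end{itemize}

For $\beta\ge0$, put
\begin{equation}\label{pot}
\cP_\beta(e)=\Psi(e)+\frac{\alpha}{2}\ln\big(1+\beta(\sigma^2+e)\big),
\qquad r(\beta)=\min_{0\le e\le1}\cP_\beta(e).
\end{equation}
The function $r$ is continuous and increases strictly from $0$ to $\infty$. For
$R>0$, let $\beta(R)$ solve $r(\beta)=R$, and let $D_-(R)$ and $D_+(R)$ be the
smallest and the largest minimizer of $\cP_{\beta(R)}$.

For $\beta<\beta'$, the difference of the logarithmic terms in $\cP_{\beta'}$
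and $\cP_\beta$ is strictly increasing in $e$. Therefore
\begin{equation}\label{order}
\text{every minimizer of $\cP_{\beta'}$ is at most every minimizer of $\cP_\beta$.}
\end{equation}
It follows that $D_-(R)=D_+(R)$ for all but countably many $R$. The common
value is denoted by $D(R)$.

\subsection{Lower bound on the error}

\begin{theorem}\label{thm:lower}
If Assumptions \ref{AP}--\ref{AN} hold, then for every $R>0$, every sequence of
protocols of rate $R$ and every $\varepsilon>0$,
\[
\PP\Big\{\frac1n\|\hat\theta-\theta\|^2\le D_-(R)-\varepsilon\Big\}\to0 .
\]
\end{theorem}

The proof is given in Section \ref{pf:lower}. The next result shows that the
bound need not be continuous.

\begin{proposition}\label{prop:jump}
Let $P_0$ be discrete with finite entropy $H_0$, and let $e_0\in(0,1)$ satisfy
\begin{equation}\label{jumpcond}
\Psi(e_0)>\frac{\alpha}{2}\ln\frac1{e_0},\qquad
H_0<\frac{\alpha}{2}\ln\Big(1+\frac{e_0}{\sigma^2}\Big).
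\end{equation}
Then there is a rate $R_c$ with $D_-(R_c)<e_0<D_+(R_c)$.
\end{proposition}

The proof is given in Section \ref{pf:jump}.

\begin{remark}
For any $e_0$ below the variance of $P_0$, condition \eqref{jumpcond} holds if
first $\alpha$ and then $\sigma$ are taken small. Shannon's distortion-rate
function has no such jump, because an encoder can spend its bits on a part of
the source. Here every output mixes all the parameters in a way that the sensor
does not know. By Theorem \ref{thm:lower}, no processing of the outputs smooths
the jump.
\end{remark}

\section{Asymptotically optimal protocol}\label{sec:qh}

\subsection{The QH protocol}

The protocol first converts each $y_k$ into a value $V_k$ by one of three
\emph{front ends}.
\begin{itemize}
\item[(T)] \emph{Fixed thresholds.} Take $V_k=q_k$ as in \eqref{thr}.
\item[(U)] \emph{Uniform thresholds.} Shift the thresholds $\Delta\mathbb{Z}$
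by independent dithers, uniform on $[0,\Delta]$ and contained in the seed. Let
$V_k$ be the midpoint of the cell of $y_k$. Then the variables $V_k-y_k$ are
independent, uniform on $[-\Delta/2,\Delta/2]$, and independent of $y$.
\item[(G)] \emph{Gaussian.} The vector $V-y$ is $\cN(0,I_N/\beta)$ and
independent of $y$. It is generated as in \citet{LA2021}. The seed contains a
Poisson process $\{(v_i,\tau_i)\}$ of unit intensity on
$\R^N\times(0,\infty)$, and $V$ is the point $v_i$ that minimizes
$\tau_i/f_{1/\beta}(v_i-y)$.
\end{itemize}

Given the seed, $V$ has countably many possible values. The seed assigns to
them independent uniform \emph{marks} in $\{1,\ldots,B\}$, and the sensor sends
only the mark of $V$. Among the values with that mark, the estimator selects
the most probable one given $\Phi$ and the dithers in cases (T) and (U). In
case (G) it selects the one that minimizes $\tau_i/p(v_i|\Phi)$.

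The complete protocol is Algorithm \ref{alg}. It has two small parameters
$\kappa,s>0$. The symbol $b$ stands for a fictitious observation
$b=s\theta+\sqrt{s}\,\xi$, with an independent $\xi\sim\cN(0,I_n)$.

\begin{algorithm}[ht]
\caption{The QH Protocol}\label{alg}
Let $N_0=\lfloor\kappa n\rfloor$, $B=\lfloor2^{-N_0}\exp(nR)\rfloor$ and
$K=\lceil\exp(2sn)\rceil$. Steps 2--4 use only the last $N-N_0$ samples.
\begin{algorithmic}[1]
\State Pilot: the sensor sends $\sgn(y_k)$ for $k\le N_0$.
\State Quantization and hashing: the sensor forms $V$ and sends its mark.
\State Decoding: the estimator recovers $V$ from the mark and $\Phi$.
\State Candidates: the estimator draws independent
$b_1,\ldots,b_K\sim\cN(0,sI_n)$. It lets $a_j$ be the projection of
$\E[\theta\,|\,\Phi,V,b=b_j]$ onto the ball of radius $2\sqrt n$.
\State Estimation: $\hat\theta$ is the candidate $a_j$ nearest to
\[
\bar\theta=\frac1\kappa\sqrt{\frac{\pi(1+\sigma^2)}{2}}\;
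\sum_{k\le N_0}\sgn(y_k)\phi_k .
\]
\end{algorithmic}
\end{algorithm}

To describe its accuracy, apply the front end to $y_1=z_1+\sqrt w\,\xi_1$,
where $z_1\sim\cN(0,1+\sigma^2-w)$ and $\xi_1\sim\cN(0,1)$ are independent.
Define
\[
H(w)=I(y_1;V_1\,|\,z_1),\qquad
r_H=\min_{0\le e\le1}\{\Psi(e)+\alpha H(\sigma^2+e)\},
\]
and let $e_H$ be the largest minimizer. In all three cases $H$ is continuous
and nondecreasing on $(0,1+\sigma^2]$.

\begin{theorem}\label{thm:qh}
Suppose that Assumptions \ref{AP}--\ref{AN} hold and $R>r_H$. For every
$\varepsilon>0$, there are $\kappa$ and $s$ for which the QH protocol satisfies
\[
\limsup\frac1n\E\|\hat\theta-\theta\|^2\le e_H+\varepsilon .
\]
\end{theorem}

\subsection{Asymptotic optimality}

For the Gaussian front end, $H(w)=\frac12\ln(1+\beta w)$, so the function
minimized above is $\cP_\beta$. This leads to the main result.

\begin{theorem}\label{thm:opt}
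If Assumptions \ref{AP}--\ref{AN} hold, then for every $R>0$,
\[
D_-(R)\le\liminf D_n^*(R)\le\limsup D_n^*(R)\le D_+(R).
\]
In particular, $D_n^*(R)\to D(R)$ for all but countably many $R$, and QH
protocols with a Gaussian front end attain this limit.
\end{theorem}

Theorems \ref{thm:qh} and \ref{thm:opt} are proved in Section \ref{pf:qh}. They
also settle the case in which $\theta$ is deterministic and is only known to
lie in a ball.

\begin{corollary}\label{cor:ball}
Let Assumptions \ref{AI} and \ref{AN} hold, and let $R>0$. For $P_0=\cN(0,1)$,
the optimal error $D=D(R)$ is the unique solution in $(0,1)$ of
\begin{equation}\label{closed}
R=\frac12\Big(D-1+\ln\frac1D\Big)
-\frac\alpha2\ln\Big(1-\frac{(1-D)(\sigma^2+D)}{\alpha D}\Big).
\end{equation}
The same number is the limit of
$\inf\sup_{\|\theta\|^2\le n}\E\|\hat\theta-\theta\|^2/n$, where the infimum is
over all protocols of rate $R$.
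\end{corollary}

The proof is given in Section \ref{pf:ball}.

\begin{remark}
Since $-\ln(1-x)\ge x$, formula \eqref{closed} gives
\[
R\ge\frac12\ln\frac1D+\frac{\sigma^2}{2}\Big(\frac1D-1\Big),
\]
with equality in the limit $\alpha\to\infty$. The right side is also the rate
function of the Gaussian CEO problem with infinitely many agents \citep{O1998}.
Thus $D\ge\sigma^2/(\sigma^2+2R)$ for every $\alpha$. A sensor that knew the
regressors would approach $\exp(-2R)$ for large $\alpha$.
\end{remark}

\begin{remark}
Fix the budget at $R_0$ nats per sample, so that $R=\alpha R_0$, and let
$\alpha\to\infty$. Then \eqref{closed} gives
$\alpha D\to\sigma^2/(1-\exp(-2R_0))$. The CR bound of accurate observations is
$\sigma^2/\alpha$ to first order. One bit per sample therefore costs a factor
$4/3$ without any feedback, compared with $\pi/2$ for an adaptive threshold.
\end{remark}

\subsection{Selection of thresholds}

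The next theorem compares threshold front ends with the best possible sensor.

\begin{theorem}\label{thm:thr}
Suppose that Assumptions \ref{AP}--\ref{AN} hold.
\begin{itemize}
\item[i)] For $R>0$, the front end {\rm(U)} with $\Delta^2=12/\beta(R)$
satisfies
\[
e_H\le D_+(R),\qquad r_H\le R+\frac\alpha2\ln\frac{\pi\mathrm e}{6}.
\]
\item[ii)] Let $\lambda>0$ and $R_\lambda=J(\lambda)+\sigma^2\lambda/2$. As
$\alpha\to\infty$, we have $D_\pm(R_\lambda)\to\mmse(\lambda)$. Moreover, let
the front end {\rm(T)} have a single threshold $C=C(\alpha)\to\infty$ with
\[
\frac{\alpha\,C^2}{(1+\sigma^2)^2}\;\PP\{\cN(0,1+\sigma^2)>C\}\to\lambda .
\]
Then $r_H\to R_\lambda$ and $e_H\to\mmse(\lambda)$.
\end{itemize}
\end{theorem}

The proof is given in Section \ref{pf:thr}.

\begin{remark}
The excess in i) is less than $0.255$ bit per sample, the familiar constant of
dithered quantization \citep{ZF1992}. Part ii) says that when samples are cheap
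and bits are not, one fixed threshold that is rarely crossed suffices, apart
from the short pilot. The sensor reports a hash of the crossing times. Rare
large samples were used for correlation estimation by \citet{HS2019} and
\citet{HLPS2019}.
\end{remark}

\section{Proofs of the main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Several lemmas are needed first. If $X$ has density $p$ and $p'$ is another
probability density, then Markov's inequality gives
\begin{equation}\label{markov}
\PP\Big\{\ln\frac{p'(X)}{p(X)}>a\Big\}\le\exp(-a),\qquad\text{hence}\qquad
\E\Big|\ln\frac{p(X)}{p'(X)}\Big|\le\KL(p\|p')+2 .
\end{equation}

\begin{lemma}[\citealp{GSV2005,PP2009}]\label{lem:immse}
Let $X\in\R^N$ have finite second moment, and let $\xi\sim\cN(0,I_N)$ be
independent of $X$. Put $i(\gamma)=I(X;\sqrt\gamma X+\xi)$ and
$\Sigma_\gamma=\mathrm{Cov}(X\,|\,\sqrt\gamma X+\xi)$. Then
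$2i'(\gamma)=\E\tr\Sigma_\gamma$. If $X$ is bounded, then also
$2i''(\gamma)=-\E\tr\Sigma_\gamma^2$.
\end{lemma}

Since $\E\tr\Sigma_\gamma^2\ge(\E\tr\Sigma_\gamma)^2/N$, the function
$\exp(2i(\gamma)/N)$ is concave for bounded $X$. This is the inequality of
\citet{C1985}.

From now on, $\rho=\|\theta\|^2/n$ and $\nu=\rho+\sigma^2$. The variables
$\rho$ are uniformly integrable and tend to $1$ in probability. The next lemma
shows that revealing $\rho$ is harmless.

\begin{lemma}\label{lem:norm}
For fixed $s\ge0$ and $b=s\theta+\sqrt s\,\xi$, we have
$I(\rho;y,b\,|\,\Phi)=o(n)$.
\end{lemma}

\begin{proof}
Let $\hat P$ be the empirical distribution of the entries of $\theta$, and let
$\hat P'$ be an independent copy. Given $\hat P$, the vector $\theta$ is a
uniformly random arrangement of its entries. Couple the arrangements for
$\hat P$ and $\hat P'$ by sorting both and applying one random permutation.
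Since $\rho$ is a function of $\hat P$, convexity of relative entropy gives
\[
I(\rho;y,b\,|\,\Phi)
\le\E\,\KL\big(P_{y,b|\Phi,\hat P}\,\big\|\,P_{y,b|\Phi,\hat P'}\big)
\le\Big(\frac{N}{2\sigma^2}+\frac{sn}{2}\Big)\E W_2^2(\hat P,\hat P'),
\]
where $W_2$ is the quadratic Wasserstein distance. The last expectation tends
to zero because $P_0$ has finite second moment.
\end{proof}

\medskip\noindent\textbf{A family of experiments.}
Until the end of Lemma \ref{lem:general}, $V$ is \emph{any} random element that
is conditionally independent of $(\theta,\Phi)$ given $y$. Let
\[
\cD=\{(t,w,s):0\le t\le1,\ w>0,\ s\ge0,\ t+w<1+\sigma^2\}
\cup\{(1,\sigma^2,s):s\ge0\}.
\]
For $x=(t,w,s)\in\cD$, put $v=\nu-t\rho-w$, which is nonnegative with
probability tending to one. Consider the model
\begin{equation}\label{aux}
y=\sqrt t\,\Phi\theta+z+\sqrt w\,\xi',\qquad b=s\theta+\sqrt s\,\xi ,
\end{equation}
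where, given $\theta$, the matrix $\Phi$ is as in Assumption \ref{AI},
$z\sim\cN(0,vI_N)$, the vectors $\xi,\xi'$ are standard normal, and all four
are independent.

For every $x$, the law of $y$ given $\theta$ is $\cN(0,\nu I_N)$, as in
\eqref{model}. We may therefore keep $(\theta,y,V)$ fixed and draw
$O_x=(\Phi,z,b)$ from its conditional law given $(\theta,y)$. Explicitly, take
a copy $\Phi^\circ$ of the regressor matrix and standard normal vectors
$\xi_1,\xi_2,\xi_3$, independent of each other and of $(\theta,y,V)$, and set
\begin{equation}\label{couple}
\begin{gathered}
\omega=\big(y-\sqrt t\,\Phi^\circ\theta-\sqrt v\,\xi_1-\sqrt w\,\xi_2\big)/\nu,\\
\Phi=\Phi^\circ+\sqrt t\,\omega\theta^T/n,\qquad
z=\sqrt v\,\xi_1+v\omega,\qquad b=s\theta+\sqrt s\,\xi_3 .
\end{gathered}
\end{equation}
At $(t,w)=(1,\sigma^2)$ we have $z=0$, and $(\theta,y,V,\Phi)$ has the same law
as in the original problem. This is where it matters that the sensor does not
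see $\Phi$.

Given $\rho$, let $\PP^0$ be the law under which $\Phi$ is as in Assumption
\ref{AI}, $z\sim\cN(0,vI_N)$ and $b\sim\cN(0,sI_n)$, all independent. The
density of $O_x$ given $(\theta,y)$ with respect to $\PP^0$ is
\[
\ell_x(\theta,y)=\frac{f_w(y-\sqrt t\,\Phi\theta-z)}{f_\nu(y)}
\exp\Big(b^T\theta-\frac{sn\rho}{2}\Big).
\]
For a probability measure $\mu$ on pairs $(\theta',y')$ with
$\|\theta'\|^2=n\rho$, define
\[
G^\mu(x)=\frac{s\rho}{2}-\frac1n\ln Z,\qquad Z=\int\ell_x\,d\mu ,
\]
and put $G^\mu(x)=0$ if $v<0$. If $W$ is a function of $(\theta,y,V)$ that
determines $\rho$, write $G^W$ for $G^\mu$ with $\mu$ the law of $(\theta,y)$
given $W$. In that case $Z$ is the density of $O_x$ given $W$. Finally, let
$G=G^{(V,\rho)}$.

Choose $\eta_n\to0$ so slowly that the event
\[
T_n=\big\{|\rho-1|\le\eta_n,\ \big|\|y\|^2/N-\nu\big|\le\eta_n\big\}
\]
has probability tending to one. Call $\mu$ \emph{admissible} if it is
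concentrated on $T_n$ and on a single value of $\rho$.

\begin{lemma}\label{lem:reg}
Let $\mu$ be admissible, and fix $(\theta,y)\in T_n$ with the same $\rho$. For
$x,x'\in\cD$ at which $v\ge0$,
\[
\mathrm{Var}\,G^\mu(x)\le\frac cn,\qquad \E|G^\mu(x)|\le c,\qquad
\E|G^\mu(x)-G^\mu(x')|\le c\|x-x'\|^{1/2}.
\]
The constant $c$ is uniform in $n$, $\mu$, $\theta$ and $y$, and in $x,x'$ as
long as $1/w$ and $s$ are bounded.
\end{lemma}

\begin{proof}
By \eqref{couple},
\[
X(\theta'):=\sqrt t\,\Phi\theta'+z
=\sqrt t\,\Phi^\circ\theta'+\sqrt v\,\xi_1+(t\theta^T\theta'/n+v)\,\omega .
\]
This is an affine function, with bounded Lipschitz constant, of the standard
normal vector $(\sqrt n\,\Phi^\circ,\xi_1,\xi_2,\xi_3)$. Let
$\Xi=1+\|\Phi^\circ\|+\sum_j\|\xi_j\|/\sqrt n$, whose moments are bounded in
$n$. Then $\|y'-X(\theta')\|\le c\sqrt n\,\Xi$ on the support of $\mu$. We have
\[
\ln\ell_x(\theta',y')=\frac N2\ln\frac\nu w-\frac{\|y'-X(\theta')\|^2}{2w}
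+\frac{\|y'\|^2}{2\nu}+b^T\theta'-\frac{sn\rho}{2}.
\]
Uniformly on the support of $\mu$, this expression is at most $cn\Xi^2$ in
absolute value, it changes by at most $cn\Xi^2\|x-x'\|^{1/2}$ between $x$ and
$x'$, and its gradient in the normal vector has norm at most $c\sqrt n\,\Xi$.
All three bounds pass to $\ln Z$. The variance bound then follows from the
Gaussian Poincar\'e inequality.
\end{proof}

Let $\cA$ be the set of continuous nondecreasing functions
$A:(0,1+\sigma^2]\to\R$ for which $\exp(2A/\alpha)$ is concave. Every $A\in\cA$
is concave, with slope at most $\alpha/(2w)$ at $w$. Put
\[
\Lambda_A(s)=\min_{0\le e\le1}\Big\{\Psi(e)+A(\sigma^2+e)+\frac{se}{2}\Big\}.
\]
The next lemma treats measures for which $G^\mu$ concentrates. Its Part III is
the adaptive interpolation of \citet{BM2019} and \citet{BKMMZ2019}.

\begin{lemma}\label{lem:pure}
Let $\mu_n$ be admissible, draw $(\theta,y)$ from $\mu_n$, and put
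$\bar G_n(x)=\E G^{\mu_n}(x)$. Suppose that, at all rational points of $\cD$,
\begin{equation}\label{pure}
\E|G^{\mu_n}(x)-\bar G_n(x)|\to0,\qquad
\bar G_n(0,w,s)-\bar G_n(0,w,0)\to J(s).
\end{equation}
Then there are $A\in\cA$ and a subsequence along which
$\bar G_n(0,w,0)\to A(w)$ for $0<w<1+\sigma^2$, and
$\bar G_n(1,\sigma^2,s)\to\Lambda_A(s)$ for $s\ge0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:reg}, the relations \eqref{pure} extend to all points of
$\cD$. By the same lemma, along a subsequence $\bar G_n$ converges to a
function $g$, locally uniformly on $\cD'=\cD\cap\{t+w<1+\sigma^2\}$. Set
$A(w)=g(0,w,0)$. Then
\begin{equation}\label{init}
g(0,w,s)=A(w)+J(s).
\end{equation}

\noindent\textbf{Part I}: An approximate differential equation.

Let $\langle\cdot\rangle$ average over two independent draws $(\theta',y')$ and
$(\theta'',y'')$ from the posterior $\ell_x\,d\mu_n/Z$. Put
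$u'=(y'-X(\theta'))/w$, define $u''$ likewise, and let
\[
U=\frac{(u')^Tu''}{n},\qquad Q=\frac{(\theta')^T\theta''}{n},\qquad
e_n(x)=\rho-\E\langle Q\rangle=\frac1n\E\|\theta-\langle\theta'\rangle\|^2 .
\]
We have $\E\ln Z=\E^0[Z\ln Z]$. Under $\PP^0$, the coordinates of $X(\cdot)$
are independent Gaussian fields with covariance $t(Q-\rho)+\nu-w$.
Differentiate $\E^0[Z\ln Z]$ in $t$ or $w$ by Gaussian integration by parts,
which is justified because $\mu_n$ has compact support.

The terms containing second derivatives of $f_w$ vanish. Indeed, the variance
$\nu-w$ of $X(\theta')$ does not depend on $t$, and its dependence on $w$ is
cancelled by the heat equation $\partial_wf_w=\frac12\sum_k\partial_k^2f_w$.
Since $(Z\ln Z)''=1/Z$, what remains is one half of the posterior average of
$(u')^Tu''$ times the derivative of the covariance. The derivative in $s$ is
computed in the same way. Hence
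\begin{equation}\label{deriv}
\partial_t\bar G_n=\tfrac12\E\langle U(\rho-Q)\rangle,\qquad
\partial_w\bar G_n=\tfrac12\E\langle U\rangle\ge0,\qquad
\partial_s\bar G_n=\tfrac12e_n .
\end{equation}

A posterior draw has the same joint law with $O_x$ as the true pair, for which
$(y-X(\theta))/w=\xi_2/\sqrt w+\omega$. Thus $\E\langle U^2\rangle$ is locally
bounded, and
\begin{equation}\label{res}
|\partial_t\bar G_n-e_n\partial_w\bar G_n|
\le c\,\big(\E\langle(Q-\E\langle Q\rangle)^2\rangle\big)^{1/2}.
\end{equation}
We show that the integral of the right side over a bounded interval of $s$
tends to zero, for fixed $(t,w)$. Realize $b$ as $s\theta$ plus a Brownian
motion at time $s$. Let $m_s$ and $\Sigma_s$ be the posterior mean and
covariance of $\theta$. First,
\[
\langle(Q-\langle Q\rangle)^2\rangle
=\frac{\tr\Sigma_s^2+2m_s^T\Sigma_sm_s}{n^2}
\le\frac{3\rho}{n}\big(\tr\Sigma_s^2\big)^{1/2},
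\]
and $\int_0^\infty\E\tr\Sigma_s^2\,ds\le n\rho$ by Lemma \ref{lem:immse}. So
this term has integrated expectation $O(n^{-1/2})$.

Second, $\langle Q\rangle=\|m_s\|^2/n$. With $\tilde B$ the innovation Brownian
motion, It\^o's formula gives
\[
\ln Z(s+\delta)-\ln Z(s)
=\frac12\int_s^{s+\delta}\|m_\tau\|^2d\tau
+\int_s^{s+\delta}m_\tau^Td\tilde B_\tau .
\]
The stochastic integral is $O(\sqrt n)$ in $L^2$. By \eqref{pure}, the left
side is within $o(n)$ of its mean in $L^1$. As $m_\tau$ is a martingale,
$\E\|m_\tau-m_s\|^2/n=e_n(s)-e_n(\tau)$. Therefore, for fixed $\delta>0$,
\[
\E\big|\langle Q\rangle-\E\langle Q\rangle\big|
\le c\,\big(e_n(s)-e_n(s+\delta)\big)^{1/2}+o(1).
\]
Since $e_n$ is bounded and monotone in $s$, the integral of this bound is at
most $c\sqrt\delta+o(1)$. Let $\delta\to0$ and recall that $|Q|\le\rho$. By
\eqref{res} and dominated convergence,
\begin{equation}\label{HJ}
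\int_{\mathcal K}|\partial_t\bar G_n-e_n\partial_w\bar G_n|\,dx\to0
\qquad\text{for every compact }\mathcal K\subset\cD'.
\end{equation}

\noindent\textbf{Part II}: The function $A$ belongs to $\cA$.

It is nondecreasing by \eqref{deriv}. At $t=s=0$, the law of $z$ given $y$ is
$\cN(vy/\nu,\,(vw/\nu)I_N)$, where $v=\nu-w$. This is a Gaussian channel with
$\gamma=1/w-1/\nu$. Let $i$ be the function of Lemma \ref{lem:immse} for $X=y$
under $\mu_n$. Since $\|y\|^2/N=\nu+o(1)$,
\begin{align*}
-n\bar G_n(0,w,0)&=\KL\big(P_z\,\|\,\cN(0,vI_N)\big)
=\E\,\KL\big(P_{z|y}\,\|\,\cN(0,vI_N)\big)-i(\gamma)\\
&=\frac N2\ln\frac\nu w-i(\gamma)+o(n).
\end{align*}
Hence $\exp(2A(w)/\alpha)$ is the limit of $(w/\nu)\,h(1/w-1/\nu)$, where
$h=\exp(2i/N)$ is concave. These functions are concave in $w$, being
perspectives of concave functions, and so is their limit. Extending $A$ by
continuity to $w=1+\sigma^2$ gives $A\in\cA$.

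\medskip\noindent\textbf{Part III}: Evaluation of $g$ at $t=1$.

Fix $0<w_*<\sigma^2$ and $s_*>0$. Let $\chi:[0,2]\to[0,\infty)$ be smooth and
nonincreasing. For initial values in a small square around $(w_*,s_*)$, solve
\[
\frac{dw}{d\tau}=e_n(1-\tau,w,s),\qquad
\frac{ds}{d\tau}=\chi\big(e_n(1-\tau,w,s)\big),\qquad 0\le\tau\le1 .
\]
Since $0\le e_n\le\rho$ and $\rho\to1$, the points $(1-\tau,w,s)$ stay in one
compact subset of $\cD'$ for large $n$.

The error $e_n$ is smooth in $(w,s)$ and nonincreasing in $s$. It is
nondecreasing in $w$, because in \eqref{aux} the vector $z$ for a larger $w$
can be generated from the one for a smaller $w$ by scaling and adding
independent noise. The vector field thus has divergence
$\partial_we_n+\chi'(e_n)\partial_se_n\ge0$. By Liouville's formula, its flow
has Jacobian at least $1$.

Consequently, \eqref{HJ} shows that the integral of
$|\partial_t\bar G_n-e_n\partial_w\bar G_n|$ along the path tends to zero on
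average over the square. We can thus choose initial values tending to
$(w_*,s_*)$ for which this integral tends to zero. Along the path,
\[
\frac{d}{d\tau}\bar G_n
=-\partial_t\bar G_n+e_n\partial_w\bar G_n+\tfrac12\chi(e_n)e_n .
\]
Integrating over $\tau\in[0,1]$ and using \eqref{init} yields
\begin{equation}\label{sumrule}
g(1,w_*,s_*)=A\Big(w_*+\int e_n\Big)+J\Big(s_*+\int\chi(e_n)\Big)
-\frac12\int\chi(e_n)e_n+o(1).
\end{equation}

For an upper bound, fix $e\in[0,1]$. Take $\chi$ equal to a constant
$\lambda\ge0$ such that $\lambda/2$ is a supergradient of $A$ at $w_*+e$. Then
\eqref{sumrule} gives
\[
g(1,w_*,s_*)\le A(w_*+e)+J(s_*+\lambda)-\frac{\lambda e}{2}
\le A(w_*+e)+\Psi(e)+\frac{s_*e}{2}.
\]

For a lower bound, apply Jensen's inequality to $A$ and $J$ in
\eqref{sumrule}:
\[
g(1,w_*,s_*)\ge\min_{0\le e\le1}
\Big\{A(w_*+e)+J(s_*+\chi(e))-\frac{\chi(e)e}{2}\Big\}.
\]
The maximizer of $J(s_*+\lambda)-\lambda e/2$ over
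$\lambda\in[0,\bar\lambda]$ is continuous and nonincreasing in $e$, so it is a
uniform limit of permitted functions $\chi$. Take this limit, and then let
$\bar\lambda\to\infty$. The minima of an increasing family of continuous
functions on $[0,1]$ converge to the minimum of its limit. Therefore
\[
g(1,w_*,s_*)\ge\min_{0\le e\le1}\{A(w_*+e)+\Psi_*(e)\},\qquad
\Psi_*(e)=\sup_{\lambda\ge0}\Big\{J(s_*+\lambda)-\frac{\lambda e}{2}\Big\}.
\]
The function $\Psi_*$ equals $\Psi(e)+s_*e/2$ for $e\le\mmse(s_*)$, and is
constant for $e\ge\mmse(s_*)$. As $A$ is nondecreasing, the minimum is attained
in the first range. So the two bounds agree. Finally, let
$(w_*,s_*)\to(\sigma^2,s)$ and use the last bound of Lemma \ref{lem:reg} on the
face $t=1$. This gives $\bar G_n(1,\sigma^2,s)\to\Lambda_A(s)$.
\end{proof}

For an arbitrary sensor, $G$ need not concentrate. For example, the sign of
$y_1$ may select one of two unrelated codes. The formula survives if $A$ is
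allowed to be random.

\begin{lemma}\label{lem:general}
Fix $\delta>0$ and finitely many numbers $w_i\in(0,1+\sigma^2)$ and $s_j\ge0$.
With probability tending to one, there is $A\in\cA$, depending on the outcome,
such that for all $i$ and $j$,
\[
|G(0,w_i,0)-A(w_i)|<\delta,\qquad |G(1,\sigma^2,s_j)-\Lambda_A(s_j)|<\delta .
\]
\end{lemma}

\begin{proof}
Let $L$ be a function of $(\theta,y,V)$ with $\exp(o(n))$ possible values. By
Bayes' rule,
\begin{equation}\label{label}
\E\big|G^{(W,L)}(x)-G^W(x)\big|
\le\frac1n\E\Big|\ln\frac{p(L|W)}{p(L|W,O_x)}\Big|\to0,
\end{equation}
because the last expectation is at most twice the entropy of $L$.

Let $W_1$ consist of $V$, $\rho$ and the indicator of $T_n$. Enumerate as
$x_1,x_2,\ldots$ the rational points of $\cD$ together with the points in the
statement. On $T_n$, let $L_l$ be $\E[G^{W_1}(x_l)\,|\,\theta,y,V]$ rounded to
a multiple of $1/n$. Off $T_n$, let $L_l=0$. By Lemma \ref{lem:reg}, each $L_l$
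is bounded uniformly in $n$. Hence $L=(L_1,\ldots,L_{k_n})$ has $\exp(o(n))$
values if $k_n\to\infty$ slowly enough.

Put $W=(W_1,L)$ and $\bar G^W=\E[G^W|W]$. By \eqref{label} and the variance
bound in Lemma \ref{lem:reg}, $G^W(x_l)-L_l\to0$ in $L^1$ on $T_n$. For large
$n$, $L_l$ is a function of $W$. Using \eqref{label} once more, we obtain, in
probability and for each $l$,
\begin{equation}\label{conc}
\E\big[\,|G^W(x_l)-\bar G^W(x_l)|\;\big|\,W\big]\to0,\qquad
G(x_l)-\bar G^W(x_l)\to0 .
\end{equation}

Next, $\theta$ and $y$ are independent given $(V,\rho)$, and $\ell_x$
factorizes at $t=0$. Let $s>0$, and let $p^0$ be the density of $\cN(0,sI_n)$.
Whenever $v\ge0$,
\[
G(0,w,s)-G(0,w,0)=\frac{s\rho}{2}-\frac1n\ln\frac{p(b|\rho)}{p^0(b)} .
\]
By Lemma \ref{lem:norm} and \eqref{markov}, replacing $p(b|\rho)$ by $p(b)$
changes this by $o_P(1)$. By the law of large numbers,
$n^{-1}\ln(p(b)/p^0(b))\to s/2-J(s)$. Together with \eqref{conc}, this gives
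\begin{equation}\label{split}
\bar G^W(0,w,s)-\bar G^W(0,w,0)\to J(s)
\end{equation}
in probability, for rational $w$ and $s$.

By \eqref{conc}, it suffices to prove the lemma with $\bar G^W$ in place of
$G$, for every $\delta$. Suppose that this version fails with probability
bounded away from zero along a subsequence. The first relation in \eqref{conc}
and the relation \eqref{split} concern countably many functions of $W$, each
converging in probability. We can therefore select, for each $n$ in the
subsequence, a value of $W$ in the failure event and in $T_n$, so that all
these relations hold along the selected values.

The corresponding conditional laws $\mu_n$ of $(\theta,y)$ are admissible.
Since $O_x$ is conditionally independent of $W$ given $(\theta,y)$, they satisfy
\eqref{pure}. Lemma \ref{lem:pure} now contradicts the failure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
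Take $V=(M,\zeta)$, and fix $0<\delta<\sigma^2/2$.

\medskip\noindent\textbf{Part I}: The budget and the error in terms of $G$.

By Bayes' rule, with $z$ taken at $(t,w)=(0,\delta)$,
\[
G(1,\sigma^2,0)-G(0,\delta,0)
=\frac1n\ln\frac{p(M|\zeta,\rho,z)}{p(M|\zeta,\rho,\Phi)}
\le-\frac1n\ln p(M|\zeta,\rho,\Phi)\le R+o_P(1).
\]
The last step is \eqref{markov} with $p'$ uniform on the messages.

Now let $s=\delta$, and apply \eqref{markov} to $b$ given $(\Phi,V,\rho)$, with
$p'$ the density of $\cN(\delta\hat\theta,\delta I_n)$. This gives
\begin{align*}
G(1,\sigma^2,\delta)-G(1,\sigma^2,0)
&=\frac{\delta\rho}{2}-\frac1n\ln\frac{p(b|\Phi,V,\rho)}{p^0(b)}\\
&\le\frac{\delta}{2n}\|\hat\theta-\theta\|^2
-\frac{\sqrt\delta}{n}\,\xi_3^T\hat\theta+o_P(1).
\end{align*}
On the event $\|\hat\theta-\theta\|^2\le n$, the term $\xi_3^T\hat\theta/n$ is
$o_P(1)$, because $\xi_3$ is independent of $(\theta,\hat\theta)$.

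Suppose that the theorem fails. Then, for some large $n$, the event in its
statement meets the event of Lemma \ref{lem:general}, taken with a tolerance
much smaller than $\delta^2$, at an outcome where the above $o_P(1)$ terms are
equally small. Hence there is $A\in\cA$ with
\begin{equation}\label{two}
\Lambda_A(0)-A(\delta)\le R+\delta,\qquad
\Lambda_A(\delta)-\Lambda_A(0)\le\frac\delta2\big(D_-(R)-\varepsilon+\delta\big).
\end{equation}

\noindent\textbf{Part II}: Comparison with a Gaussian sensor.

Let $e_\delta$ attain the minimum in $\Lambda_A(\delta)$. Then
$\delta e_\delta/2\le\Lambda_A(\delta)-\Lambda_A(0)\le\delta/2$, so \eqref{two}
gives
\begin{equation}\label{edelta}
e_\delta\le D_-(R)-\varepsilon+\delta,\qquad
\Lambda_A(\delta)-A(\delta)\le R+2\delta .
\end{equation}
The concave nondecreasing function $\exp(2A/\alpha)$ lies below a line of
nonnegative slope that touches it at $\sigma^2+e_\delta$. Thus there are
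$a\ge A(\delta)$ and $\beta_\delta\ge0$ such that
\[
A(w)\le a+\frac\alpha2\ln\big(1+\beta_\delta(w-\delta)\big),
\qquad\delta\le w\le1+\sigma^2,
\]
with equality at $w=\sigma^2+e_\delta$. A function that dominates another and
touches it at a global minimizer is minimized at the same point. So $e_\delta$
minimizes
\[
\Psi(e)+\frac\alpha2\ln\big(1+\beta_\delta(\sigma^2-\delta+e)\big)
+\frac{\delta e}{2},
\]
and the minimum equals $\Lambda_A(\delta)-a\le R+2\delta$.

In particular, $\beta_\delta$ stays bounded as $\delta\to0$. Let $(\beta,e)$ be
a limit point of $(\beta_\delta,e_\delta)$. By (S), $e$ minimizes $\cP_\beta$
and $r(\beta)\le R$. Hence $\beta\le\beta(R)$, and \eqref{order} gives
$e\ge D_-(R)$. This contradicts \eqref{edelta}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:jump}}\label{pf:jump}

For every $\beta$,
\[
\cP_\beta(e_0)-\cP_\beta(1)\ge\Psi(e_0)-\frac\alpha2\ln\frac1{e_0}>0,
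\]
so $e_0$ is never a minimizer. For small $\beta$, all minimizers exceed $e_0$,
since $r(\beta)\to0$ while $\Psi\ge\Psi(e_0)>0$ on $[0,e_0]$. For $e\ge e_0$,
the bound $\Psi(0)\le H_0$ gives
\[
\cP_\beta(e)-\cP_\beta(0)\ge
\frac\alpha2\ln\frac{1+\beta(\sigma^2+e_0)}{1+\beta\sigma^2}-H_0,
\]
which is positive for large $\beta$. All minimizers are then below $e_0$.

By (S), the set of $\beta$ having a minimizer in $[0,e_0]$ and the set having
one in $[e_0,1]$ are closed in $(0,\infty)$. They are nonempty and cover this
interval, so they share a point $\beta_c$. Take $R_c=r(\beta_c)$. \qed

\subsection{Proofs of Theorems \ref{thm:qh} and \ref{thm:opt}}\label{pf:qh}

Choose $\kappa\in(0,\alpha)$ so that $R-\kappa\ln2>r_H$ and so that
$\Psi(e)+(\alpha-\kappa)H(\sigma^2+e)$ has a minimizer
$e_1\le e_H+\varepsilon/2$. This is possible by (S). Put
$A_0=(\alpha-\kappa)H$. In Parts I and II, the symbols $y,\Phi,V$ refer to the
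last $N-N_0$ samples, and Section \ref{pf:lower} is applied with
$\alpha-\kappa$ in place of $\alpha$.

\medskip\noindent\textbf{Part I}: Decoding of $V$.

Let $\iota=n^{-1}\ln\big(p(V|y)/p(V|\rho)\big)$. By Bayes' rule,
\[
G(0,w,0)+\iota=\frac1n\sum_k\ln\frac{p(V_k|y_k)}{p(V_k|z_k)},\qquad
G(1,\sigma^2,0)+\iota=\frac1n\ln\frac{p(V|y)}{p(V|\Phi,\rho)} .
\]
Given $\rho$ near $1$, the summands are independent and identically
distributed, with bounded variance and with a mean that is continuous in
$\rho$. The first expression therefore tends to $A_0(w)$ in probability.

Apply Lemma \ref{lem:general} on a fine grid of $[\sigma^2,1+\sigma^2)$. On
this interval the functions in $\cA$ have a common Lipschitz constant, so the
random function $A$ is uniformly close to $A_0-\iota$. It follows that
\begin{equation}\label{mem}
G(1,\sigma^2,s)+\iota\to\Lambda_{A_0}(s)\quad\text{in probability, for every }s\ge0 .
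\end{equation}
Take $s=0$, and remove $\rho$ by Lemma \ref{lem:norm} and \eqref{markov}:
\begin{equation}\label{dens}
\frac1n\ln\frac{p(V|y)}{p(V|\Phi)}\to\Lambda_{A_0}(0)\le r_H
\quad\text{in probability}.
\end{equation}

We claim that
\begin{equation}\label{hash}
\PP\{\text{decoding fails}\}\le
\E\min\Big\{1,\frac{p(V|y)}{B\,p(V|\Phi)}\Big\}.
\end{equation}
In cases (T) and (U), the true value has probability $p(V|\Phi)/p(V|y)$ given
$\Phi$ and the dithers. The number of values that are at least as probable is
at most the reciprocal of this. Each of the others has the same mark with
probability $1/B$, which proves the claim.

In case (G), let $(V,\tau_*)$ be the selected point. Given $(y,\Phi)$, the
variable $\tau_*/p(V|y)$ is exponential with mean one and is independent of
$V$. Given also the selected point, the other points form a Poisson process of
intensity at most one. The expected number of them that have the same mark and
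satisfy $\tau_i/p(v_i|\Phi)\le\tau_*/p(V|\Phi)$ is at most
$\tau_*/(B\,p(V|\Phi))$. Averaging over the exponential variable proves the
claim.

Since $n^{-1}\ln B\to R-\kappa\ln2>r_H$, the relations \eqref{dens} and
\eqref{hash} show that decoding succeeds with probability tending to one.

\medskip\noindent\textbf{Part II}: Accuracy of the best candidate.

The variable $G(1,\sigma^2,s)-G(1,\sigma^2,0)$ has mean
$I(\theta;b\,|\,\Phi,V,\rho)/n$. By \eqref{markov}, it exceeds $s\rho/2+a/n$
with probability at most $\exp(-a)$, so its positive part is uniformly
integrable. By \eqref{mem}, it tends in probability to
$\Lambda_{A_0}(s)-\Lambda_{A_0}(0)\le se_1/2$. With Lemma \ref{lem:norm}, we
get $\limsup I(\theta;b\,|\,\Phi,V)/n\le se_1/2$. The minimum mean square error
is nonincreasing in $s$, so Lemma \ref{lem:immse} gives, for every $s>0$,
\begin{equation}\label{sidemmse}
\limsup\frac1n\E\big\|\theta-\E[\theta\,|\,\Phi,V,b]\big\|^2\le e_1 .
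\end{equation}

The density of $b$ given $\theta$ with respect to $\cN(0,sI_n)$ is
$\ell(b)=\exp(b^T\theta-sn\rho/2)$. Uniformly for $\rho\le3/2$, we have
$\PP\{\ell(b)>\exp(sn)\,|\,\theta\}\to0$. For the analysis only, accept each
$b_j$ with probability $\min\{1,\ell(b_j)\exp(-sn)\}$. As $K\ge\exp(2sn)$, some
$b_j$ is accepted with probability tending to one. Given $(\theta,\Phi,V)$, the
law of the first accepted one is within $o(1)$ of the law of $b$ in total
variation.

The projection in Step 4 does not increase the error when $\rho\le4$. All the
errors $\|a_j-\theta\|^2/n$ are at most $8+2\rho$, which is uniformly
integrable. Events of vanishing probability, including a decoding failure, can
therefore be ignored, and \eqref{sidemmse} yields
\begin{equation}\label{best}
\limsup\frac1n\E\min_j\|a_j-\theta\|^2\le e_1 .
\end{equation}

\noindent\textbf{Part III}: Selection by the pilot.

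Split each pilot regressor into its component along $\theta$ and the orthogonal
component. Given $\theta$, the latter is Gaussian and independent of $y_k$,
while $\E[\sgn(y_k)\phi_k^T\theta\,|\,\theta]=\rho\sqrt{2/(\pi\nu)}$. Hence
\[
\|\bar\theta-\theta-c_\kappa\xi\|/\sqrt n=o_P(1),\qquad
c_\kappa=\sqrt{\pi(1+\sigma^2)/(2\kappa)},
\]
for a standard normal vector $\xi$ that is independent of $\theta$ and of the
candidates. By the choice of $\hat\theta$,
\[
\|\hat\theta-\theta\|^2\le\min_j\|a_j-\theta\|^2
+4\max_j|a_j^T(\bar\theta-\theta)| .
\]
Moreover, $\E\max_j|a_j^T\xi|\le2\sqrt{2n\ln(2K)}=(4\sqrt s+o(1))\,n$. By
\eqref{best} and uniform integrability,
\[
\limsup\frac1n\E\|\hat\theta-\theta\|^2\le e_1+16c_\kappa\sqrt s .
\]
Taking $s$ small proves Theorem \ref{thm:qh}.

The lower bound in Theorem \ref{thm:opt} follows from Theorem \ref{thm:lower}.
For the upper bound, apply Theorem \ref{thm:qh} to the Gaussian front end with
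$\beta<\beta(R)$, for which $r_H=r(\beta)<R$. By (S), $\limsup e_H\le D_+(R)$
as $\beta\uparrow\beta(R)$. Letting $\beta\uparrow\beta(R)$ and
$\varepsilon\to0$ slowly with $n$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:ball}}\label{pf:ball}

For $P_0=\cN(0,1)$ we have $J(s)=\frac12\ln(1+s)$ and
$\Psi(e)=\frac12(e-1-\ln e)$. A minimizer of $\cP_\beta$ is interior and
satisfies
\begin{equation}\label{stat}
\frac1\beta=\frac{\alpha e}{1-e}-\sigma^2-e .
\end{equation}
This is a quadratic equation with exactly one root in $(0,1)$. Eliminating
$\beta$ from $r(\beta)=R$ gives \eqref{closed}. Conversely, any solution of
\eqref{closed} defines by \eqref{stat} a positive $\beta$ with $r(\beta)=R$, so
the solution is unique.

For the worst-case lower bound, draw $\theta$ from $\cN(0,aI_n)$ with $a<1$. It
lies in the ball with probability tending to one. After rescaling, Theorem
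\ref{thm:lower} bounds the worst-case error below by $a$ times the solution of
\eqref{closed} for the noise variance $\sigma^2/a$, up to $o(1)$. Let
$a\uparrow1$.

For the upper bound, use the Gaussian front end with $\beta<\beta(R)$ and no
pilot. Put $\Gamma=\Phi\Phi^T+(\sigma^2+1/\beta)I_N$. Decode with the density
$\bar p$ of $\cN(0,\Gamma)$, and let $\hat\theta$ be the projection of
$\Phi^T\Gamma^{-1}V$ onto the ball. The proof of \eqref{hash} applies with
$\bar p$ in place of $p(\cdot|\Phi)$, and
\[
\ln\frac{p(V|y)}{\bar p(V)}=\frac12\ln\det(\beta\Gamma)
+\frac12\big(V^T\Gamma^{-1}V-\beta\|V-y\|^2\big).
\]
Under the prior $\cN(0,I_n)$, both terms in the last bracket are chi-square
with $N$ degrees of freedom. So \eqref{dens}, with $\kappa=0$, shows that
$(2n)^{-1}\ln\det(\beta\Gamma)\to r(\beta)$ in probability.

Now fix $\theta$ with $\rho\le1$. By rotation invariance, we may replace it by
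$\sqrt{n\rho}\,\xi/\|\xi\|$ with $\xi$ standard normal. This differs from
$\sqrt\rho\,\xi$ by $\sqrt n\,o_P(1)$. For the parameter $\sqrt\rho\,\xi$, the
vector $V$ given $\Phi$ is centered Gaussian with covariance at most $\Gamma$.
Since $\|\Gamma^{-1/2}\Phi\|\le1$, we get $V^T\Gamma^{-1}V\le N+n\,o_P(1)$.
Decoding therefore succeeds with probability tending to one, uniformly on the
ball.

By rotation invariance again, the mean square error of $\Phi^T\Gamma^{-1}V$ is
an affine nondecreasing function of $\|\theta\|^2$. Its maximum on the ball is
thus the minimum mean square error under the prior $\cN(0,I_n)$. For this prior
the posterior covariance is at most $I_n$, so observing $b$ lowers the error
per parameter by at most $s$. By \eqref{sidemmse}, with $\kappa=0$ and $s\to0$,
the limiting error is at most the minimizer of $\cP_\beta$. Let
$\beta\uparrow\beta(R)$. \qed

\subsection{Proof of Theorem \ref{thm:thr}}\label{pf:thr}

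i) Let $\beta=\beta(R)$. Let $k(w)$ be the relative entropy between the law of
$V_1-z_1$ and the normal law with the same variance $w+1/\beta$. Then
\[
H(w)=\frac12\ln(1+\beta w)+\frac12\ln\frac{\pi\mathrm e}{6}-k(w).
\]
Since $k\ge0$, the bound on $r_H$ follows. By data processing, $k$ is
nonincreasing. So $\Psi(e)+\alpha H(\sigma^2+e)$ is the sum of $\cP_\beta(e)$
and a nondecreasing function, and it has no minimizer larger than $D_+(R)$.

ii) By the definition of $\Psi$, we have $\Psi(e)+\lambda e/2\ge J(\lambda)$,
with equality exactly at $e=\mmse(\lambda)$. Hence
\begin{equation}\label{linpot}
\Psi(e)+\frac\lambda2(\sigma^2+e)
\end{equation}
has minimum $R_\lambda$ and the unique minimizer $\mmse(\lambda)$. As
$\alpha\to\infty$, the logarithmic term of $\cP_{\lambda/\alpha}$ tends
uniformly to the linear term of \eqref{linpot}. Since $R_\lambda$ is strictly
increasing in $\lambda$, property (S) gives $\alpha\beta(R_\lambda)\to\lambda$,
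and then $D_\pm(R_\lambda)\to\mmse(\lambda)$.

For a single threshold, let $F=\PP\{y_1>C\,|\,z_1\}$ and $\bar F=\E F$. Then
\[
H(w)=\bar F\,\E[-\ln F\,|\,y_1>C]+\E[-(1-F)\ln(1-F)],
\]
and the last term lies in $[0,\bar F]$. Given $y_1>C$, we have
$C-z_1=wC/(1+\sigma^2)+O(1)$ in $L^2$. The normal tail satisfies
\[
-\ln F=\frac{\max(C-z_1,0)^2}{2w}+O\big(\ln(2+|C-z_1|)\big).
\]
Therefore
\[
\alpha H(w)=\alpha\bar F\Big(\frac{wC^2}{2(1+\sigma^2)^2}+O(C)\Big)
\to\frac{\lambda w}{2}.
\]
By monotonicity, the convergence is uniform on $[\sigma^2,1+\sigma^2]$. The
limit problem is again \eqref{linpot}, and (S) finishes the proof. \qed

\section{Numerical example}\label{sec:num}

The numbers below are evaluations of the formulas, not simulations.

\begin{example}
Let $P_0=\cN(0,1)$, $\alpha=2$ and $\sigma^2=0.01$. As $R\to\infty$, the optimal
error decreases to $0.0098$. Table \ref{tab} lists the bits per sample needed
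for four target errors. The first row is \eqref{closed}, and the second is the
guarantee of Theorem \ref{thm:thr} i). The third is
$\frac12\log_2(1+\beta(1+\sigma^2))$ with $\beta$ from \eqref{stat}. This is
the rate of a Gaussian codebook without hashing, the type of sensor analyzed by
\citet{KRE2018}. At one bit per sample that sensor has error $0.22$, whereas
the optimum is $0.10$.

\begin{table}[ht]
\centering
\caption{Bits per sample needed for a given mean square error per
parameter.}\label{tab}
\begin{tabular}{lcccc}
\hline
Target error & $0.5$ & $0.1$ & $0.02$ & $0.011$\\
\hline
Optimum over all sensors & $0.28$ & $1.00$ & $2.02$ & $3.35$\\
QH with uniform thresholds (upper bound) & $0.54$ & $1.25$ & $2.27$ & $3.60$\\
Gaussian codebook without hashing & $0.37$ & $1.66$ & $3.28$ & $4.83$\\
\hline
\end{tabular}
\end{table}
\end{example}

\begin{example}
Let $P_0$ be uniform on $\{-1,1\}$, $\alpha=0.2$ and $\sigma=0.02$. Here
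$J(1)\approx0.337$, so $\Psi(1/2)\ge J(1)-1/4>0.1\ln2$. Also
$H_0=\ln2<0.1\ln1251$. Thus \eqref{jumpcond} holds with $e_0=1/2$, and the
optimal error jumps across $1/2$ at a critical budget.
\end{example}

\section{Concluding remarks}\label{sec:con}

This paper has determined the best identification accuracy that a bit budget
allows, when the sensor sees only the outputs of a high-order regression
system. Every sensor is dominated by a Gaussian description of the outputs
followed by hashing. Uniform thresholds come within $0.255$ bit per sample of
this optimum, and one fixed threshold reaches it in the limit of many samples.

The results assume independent Gaussian regressors, positive noise variance and
no feedback to the sensor. In particular, they do not cover the shifted
regressors of FIR systems. The QH protocol also works on blocks, and its
estimator has exponential complexity. Removing these restrictions, and finding
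how much of the optimal accuracy a recursive algorithm can retain, are problems
for future work.

\end{document}
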